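# Hidden Islands In SamBA - How Intricate An Inverse-Distance Vote Can Be On A Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that rely on few features are usually regarded as easy to read. SamBA follows this idea: it selects features by boosting decision stumps, then lets the $m$ training samples reweight the stumps through the kernel $1/(a^b+\|\cdot\|^{2b})$. In this paper, we count its *hidden islands*, the bounded decision regions that touch no training sample and no stump threshold. For each fixed support size $d\ge2$ and all $a,b>0$, we construct training sets on which $2d$ iterations produce $\Omega(m^{d-1+1/d})$ hidden islands. The same holds for $a=0$, unless $d-2b$ is a positive even integer. The only setting that excludes hidden islands is the Newtonian kernel $a=0$, $2b=d-2$. For a fixed integer $b$ and $2d$ iterations, there are $O(m^d)$ regions, and the worst case on a slice with $k<d$ free features is exactly $\Theta(m^k)$. Finally, we show that a weighted inverse-square vote in $\mathbb R^3$ with a single positive sample can have $\Omega(m^2)$ regions. The linear bound suspected for wireless reception diagrams therefore fails in dimension three.

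## 1 INTRODUCTION

In classification, similarity-based methods label a point by consulting the training samples around it. One of the oldest is the inverse-distance vote [Shepard, 1968], of which the Hilbert kernel estimate [Devroye et al., 1998] is a special case. Such a vote is often pictured as a smoothed nearest neighbor rule. That rule has at most $m$ decision regions on $m$ samples, and each region contains a sample that accounts for it.

Bauvin et al. [2023] combine an inverse-distance vote with boosting in SamBA, an algorithm for data with many more features than samples. Their experiments show that it draws complex borders from few features, and they present this sparsity as a source of interpretability. Their theorems bound the training error and the risk, but do not describe the shape of the decision. One would like to strengthen them with a guarantee that few stumps on few features yield a decision no more intricate than a nearest neighbor rule.

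The closest earlier work on this question comes from wireless networks. Kantor et al. [2011] study reception zones, which are the positive sets of inverse-square votes with one positive weight. They obtain polynomial upper bounds on the number of components from real algebraic geometry, give examples with linearly many, and suspect that the total is linear. Gabrielov et al. [2007] study the related critical points of potentials of point charges, and connect them to Voronoi diagrams when the exponent is large. For Gaussian kernels, Edelsbrunner et al. [2013] obtain superlinearly many modes in growing dimension. However, the Gaussian factorizes over the features, and inverse-distance kernels do not. For a fixed kernel of the latter kind in a fixed dimension, we know of no earlier superlinear lower bound on the number of regions.

In this work, we show that the desired guarantee fails by a polynomial factor. With two features and four stumps, SamBA can have $\Omega(m^{3/2})$ regions that contain no sample, whatever $a\ge0$ and $b>0$. On $d$ features, the exponent becomes $d-1+1/d$, apart from finitely many singular kernels that we treat separately. These bounds also hold for the plain inverse-distance vote. For integer $b$, we give an upper bound that is tight on slices of dimension below $d$, and leaves a gap of $m^{1-1/d}$ on the full support. We then discuss interpretability and reception zones.

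## 2 SAMBA AS AN INVERSE-DISTANCE VOTE

### 2.1 THE PREDICTION FUNCTION

Let $\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^l\times\{-1,1\}$ be a training set, and write $x^{(j)}$ for feature $j$ of $x$. An *increasing stump* equals $1$ when $x^{(j)}>\theta$ and $-1$ otherwise. A *stump* is an increasing stump or its opposite.

SamBA starts from the uniform distribution $\pi_1$. At iteration $t\le T$, it selects a stump $h_t$ of least $\pi_t$-weighted error, and sets $\pi_{t+1}(i)\propto\pi_t(i)e^{-y_ih_t(x_i)}$. Its *support* is the set of features used by $h_1,\dots,h_T$. We denote the size of the support by $d$, and identify all points with their projections on it. Equation 5 of Bauvin et al. [2023] then gives the score

$$P(x)=m\sum_{i=1}^m c_i(x)K(x-x_i),\qquad c_i(x)=\sum_{t=1}^T h_t(x)\,e^{y_ih_t(x_i)},\tag{1}$$

where, for hyper-parameters $a\ge0$ and $b>0$,

$$K(x)=\varphi(\|x\|^2),\qquad \varphi(\sigma)=\frac1{a^b+\sigma^b}.$$

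The prediction is the sign of $P$. When $a=0$, we remove the training points from the domain of (1). Using the norm instead of its square only reparametrizes this family of kernels.

The *plain vote* of a labelled set is $V(x)=\sum_i y_iK(x-x_i)$.

### 2.2 REGIONS AND HIDDEN ISLANDS

A *$k$-slice* is an affine subspace of $\mathbb R^d$ obtained by fixing $d-k$ features. For example, a contour plot displays a 2-slice. The $d$-slice is $\mathbb R^d$ itself.

**Definition 1** (Hidden island)**.** *The regions of $P$ in a slice $\Pi$ are the connected components of $\Pi\cap\{P>0\}$ and of $\Pi\cap\{P<0\}$. A region is a hidden island if it is bounded, and its closure contains no training point and meets no threshold hyperplane of a selected stump.*

When no slice is mentioned, we take $\Pi=\mathbb R^d$. We will certify islands as follows.

**Definition 2** (Enclosure)**.** *A function encloses $q$ islands in $\Pi$ if there are disjoint, bounded, relatively open sets $B_1,\dots,B_q\subset\Pi$ such that the function is continuous on each $\overline{B_i}$, negative on its relative boundary, and positive somewhere in $B_i$. For a vote, we also require that no $\overline{B_i}$ contains a sample.*

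Each $B_i$ then contains a whole positive region. By compactness, an enclosure survives any sufficiently small continuous perturbation on $\bigcup_i\overline{B_i}$. It also survives multiplication by a positive continuous function.

Our model enclosure is a sum of Chebyshev polynomials, a classical device associated with Chmutov [1992]. Let

$$E_n(v)=-1-\cos(2n\arccos v).$$

This polynomial has degree $2n$ and is nonpositive on $[-1,1]$. It equals $-2$ at $n+1$ points, including $\pm1$, and it vanishes between any two consecutive ones. These points divide $[-1,1]^k$ into $n_1\cdots n_k$ boxes for the function

$$F(v)=\sum_{j=1}^k\Big(E_{n_j}(v_j)+\frac1k\Big).\tag{2}$$

On the boundary of each box $F\le-1$, and at some interior point $F=1$.

## 3 INTRODUCING THE CONSTRUCTION

We reproduce (2) in curved coordinates. On a sphere centered at the origin, the vote of a sample lying on axis $j$ depends only on $x^{(j)}$. This provides $d-1$ directions of oscillation at a linear cost. A cluster at the origin then supplies a function of $\|x\|$, which repeats the pattern on several nearby spheres.

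### 3.1 BUILDING BLOCKS FROM PAIRS OF SAMPLES

The weights in a plain vote are all $\pm1$. We obtain real coefficients from the spacing between two samples of opposite labels.

**Definition 3** (Dipole sums)**.** *Let $\Omega\subset\mathbb R^d$ be compact. A dipole is a function $x\mapsto w\cdot\nabla K(x-z)$, with $w\in\mathbb R^d$ and $z\notin\Omega$. We denote by $\mathcal D_N(\Omega)$ the uniform closure on $\Omega$ of the sums of $N$ dipoles.*

The set $\mathcal D_N(\Omega)$ is stable under real scalar multiplication, and $\mathcal D_N(\Omega)+\mathcal D_{N'}(\Omega)\subset\mathcal D_{N+N'}(\Omega)$.

**Lemma 1** (From dipoles to samples)**.** *Let $f\in\mathcal D_N(\Omega)$ and $\varepsilon>0$. There are $\lambda>0$ and $2N$ distinct points outside $\Omega$, $N$ of each label, whose plain vote satisfies $|\lambda V-f|<\varepsilon$ on $\Omega$.*

*Proof.* Approximate $f$ by a sum of $N$ dipoles. As $K$ is smooth away from the origin,

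$$\lambda\big[K(x-z+w/\lambda)-K(x-z)\big]\longrightarrow w\cdot\nabla K(x-z)$$

uniformly on $\Omega$ when $\lambda\to\infty$. Use one large $\lambda$ for all the dipoles, then move the points slightly to make them distinct. □

**Lemma 2** (Local polynomials)**.** *Let $f_0,\dots,f_n$ be linearly independent real-analytic functions on an open interval. The following holds for every $u_0$ outside a discrete subset. Given a polynomial $Q$ of degree at most $n$ and $\varepsilon>0$, for every small enough $\eta>0$ some $f$ in their span satisfies*

$$|f(u_0+\eta v)-Q(v)|<\varepsilon\quad\text{for all } v\in[-1,1].$$

*Proof.* The Wronskian of linearly independent analytic functions is not identically zero [Bostan and Dumas, 2010], so its zeros are discrete. If it is nonzero at $u_0$, the span contains functions $g_i(u)=(u-u_0)^i+O(|u-u_0|^{n+1})$ for $0\le i\le n$. Then $\eta^{-i}g_i(u_0+\eta v)=v^i+O(\eta)$, and we combine these functions with the coefficients of $Q$. □

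Let $e_j$ be the $j$-th basis vector, and set

$$G_t(r,u)=\partial_t\,\varphi(r^2-2tu+t^2).$$

The function $x\mapsto G_t(\|x\|,x^{(j)})=\partial_tK(x-te_j)$ is a dipole located at $te_j$.

**Lemma 3** (Dipoles on an axis)**.** *For each $r_0>0$, the functions $G_t(r_0,\cdot)$ with $t>2r_0$ are analytic on $(-r_0,r_0)$ and span an infinite-dimensional space.*

*Proof.* Analyticity follows from $r_0^2-2tu+t^2\ge(t-r_0)^2>0$. For $i\ge0$, let

$$g_i(t)=\partial_u^i\,\varphi(r_0^2-2tu+t^2)\big|_{u=0}=(-2t)^i\varphi^{(i)}(r_0^2+t^2).$$

For large $\sigma$, the series $\varphi(\sigma)=\sum_{p\ge0}(-a^b)^p\sigma^{-(p+1)b}$ can be differentiated term by term. Hence, as $t\to\infty$,

$$g_i(t)\sim 2^i\,b(b+1)\cdots(b+i-1)\,t^{-2b-i}.$$

The functions $1,g_0,g_1,\dots$ are thus linearly independent, and so are $g_0',g_1',\dots$. Since $g_i'(t)=\partial_u^iG_t(r_0,0)$, the linear forms $f\mapsto f^{(i)}(0)$ are linearly independent on the span. □

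The next lemma replaces derivatives by difference quotients, as is usual in neural network approximation [Leshno et al., 1993]. We call the kernel *regular in dimension $d$* if $a>0$ or $d-2b\notin\{2,4,6,\dots\}$. In dimension two, every kernel of our family is regular.

**Lemma 4** (Radial functions)**.** *Let $\Omega$ be a compact set that avoids the origin.*

1. *If the kernel is regular, then $\Delta K,\dots,\Delta^pK$ are linearly independent analytic functions of $\|x\|>0$. Their span lies in $\mathcal D_{(2p)^d}(\Omega)$.*
2. *If $a=0$ and $2b\ne d-2$, the span of $1$, $\|x\|^2$ and $\|x\|^{-2b-2}$ lies in $\mathcal D_{2^d+2d+2}(\Omega)$.*

*Proof.* Any combination of $\Delta,\dots,\Delta^p$ can be written as $\sum_{j=1}^dQ_j(\partial)\partial_j$ with $\deg Q_j\le2p-1$. In each $Q_j$, replace the derivatives by forward difference quotients of step $\delta$. Applied to $K$, this gives

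$$\sum_{\alpha\in\{0,\dots,2p-1\}^d}w_\alpha\cdot\nabla K(x+\delta\alpha)$$

for some vectors $w_\alpha$. For small $\delta$, this is a sum of $(2p)^d$ dipoles, and it converges uniformly on $\Omega$ as $\delta\to0$. This proves the inclusion in the first claim, for every kernel.

We turn to independence. If $a=0$, it follows from regularity and the identity

$$\Delta\|x\|^{-\gamma}=\gamma(\gamma+2-d)\|x\|^{-\gamma-2}.\tag{3}$$

If $a>0$, use the variable $\xi=\ln\|x\|$. Then $K=1/(a^b+e^{2b\xi})$ extends meromorphically to $\mathbb C$, with a simple pole at $\xi=(b\ln a+\mathrm i\pi)/(2b)$. On radial functions, $\Delta=e^{-2\xi}(\partial_\xi^2+(d-2)\partial_\xi)$, which raises the order of a pole by exactly two. The functions $\Delta^jK$ have poles of different orders, so they are independent.

For the second claim, (3) and the inclusion with $p=1$ give $\|x\|^{-2b-2}\in\mathcal D_{2^d}(\Omega)$. The constants lie in $\mathcal D_1(\Omega)$, because $R^{2b+1}\partial_1K(x-Re_1)\to2b$ as $R\to\infty$.

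Lastly, let $\Phi(x)=\sum_j[K(x-e_j)+K(x+e_j)]$. By symmetry and (3), its Taylor series at the origin is

$$\Phi(x)=2d+\kappa\|x\|^2+O(\|x\|^4),\qquad \kappa=2b(2b+2-d)\ne0.$$

We have $\sum_j[K(x-Re_j)+K(x+Re_j)]=R^{-2b}\Phi(x/R)$. The derivative of this function in $R$ is a sum of $2d$ dipoles, equal on $\Omega$ to

$$-R^{-2b-3}\big[4bdR^2+(2b+2)\kappa\|x\|^2+O(R^{-2})\big].$$

Rescaling, subtracting a constant and letting $R\to\infty$ gives $\|x\|^2\in\mathcal D_{2d+1}(\Omega)$. □

### 3.2 ASSEMBLING THE ISLANDS

**Theorem 1** (Islands of the plain vote)**.** *Let $d\ge2$, $a\ge0$, $b>0$, and let $n,s\ge1$ be integers. In each case below, some plain vote with $N$ samples of each label encloses $q$ islands.*

1. *If the kernel is regular: $N=(d-1)(2n+1)+(4s+2)^d$ and $q=s\,n^{d-1}$, in $\mathbb R^d$.*
2. *If $a=0$ and $2b\ne d-2$: $N=(d-1)(2n+1)+2^d+2d+2$ and $q=n^{d-1}$, in $\mathbb R^d$.*
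3. *For every kernel and $1\le k<d$: $N=k(2n+1)$ and $q=n^k$, in a $k$-slice.*

*Proof.* **Case 1.** Let $\varepsilon=1/(4d)$. Choose $r_0>0$ at which Lemma 2 applies to the $2s+1$ radial functions $\Delta K,\dots,\Delta^{2s+1}K$.

By Lemma 3, there are $2n+1$ values $t>2r_0$ for which the functions $G_t(r_0,\cdot)$ are independent. Lemma 2 gives a combination $G$ of these $G_t$, and numbers $u_0$ and $\eta>0$ with $|u_0|+\eta<r_0/(2\sqrt d)$, such that

$$|G(r,u_0+\eta v)-E_n(v)-1/d|<\varepsilon\qquad(|v|\le1)\tag{4}$$

for $r=r_0$. By uniform continuity, (4) holds for all $|r-r_0|\le\eta'$, once $\eta'<r_0/2$ is small enough. After decreasing $\eta'$, Lemma 2 also gives a combination $g$ of the radial functions such that

$$|g(r_0+\eta'v)-E_s(v)-1/d|<\varepsilon\qquad(|v|\le1).\tag{5}$$

For $v\in[-1,1]^d$, let $X(v)$ be the point $x$ determined by

$$x^{(j)}=u_0+\eta v_j\quad(j<d),\qquad \|x\|=r_0+\eta'v_d,\qquad x^{(d)}>0.$$

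It exists because $\sum_{j<d}(x^{(j)})^2<r_0^2/4<\|x\|^2$. The same formulas define a homeomorphism from a neighborhood of the cube onto an open subset of $\mathbb R^d$. The image $\Omega$ of the cube lies in the shell $r_0/2<\|x\|<3r_0/2$, so it avoids the origin and the points $te_j$.

By Lemma 4, the function

$$f(x)=g(\|x\|)+\sum_{j<d}G(\|x\|,x^{(j)})$$

belongs to $\mathcal D_N(\Omega)$. By (4) and (5), $f\circ X$ is within $1/4$ of the function $F$ in (2), taken with $k=d$ and $(n_1,\dots,n_d)=(n,\dots,n,s)$. Lemma 1 then gives a plain vote with $|\lambda V\circ X-F|<1/2$. The images under $X$ of the $s\,n^{d-1}$ open boxes form the enclosure.

**Case 2.** Repeat the argument with $s=1$ and the three radial functions in the second claim of Lemma 4.

**Case 3.** Let $\Pi$ be the span of $e_1,\dots,e_k$, and first assume $a=0$. For $0<t<1$ and $j\le k$, set $z_j(t)=te_j+\sqrt{1-t^2}\,e_d$, which is not in $\Pi$. For $x\in\Pi$, let $u=2x/(1+\|x\|^2)$. Then $\|x-z_j(t)\|^2=(1+\|x\|^2)(1-tu^{(j)})$, so

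$$\partial_tK(x-z_j(t))=(1+\|x\|^2)^{-b}\;b\,u^{(j)}(1-tu^{(j)})^{-b-1}.$$

The left side is a dipole. The functions $\zeta\mapsto\zeta(1-t\zeta)^{-b-1}$ are linearly independent on $(-1,1)$. Indeed, a nontrivial relation would extend analytically up to $1/t$ for the largest $t$ involved, where exactly one term diverges.

Apply Lemma 2 to $2n+1$ of these functions, to approximate $E_n+1/k$ within $1/(4k)$ on a small interval $I\subset(-1/\sqrt k,1/\sqrt k)$. The map $x\mapsto u$ is a homeomorphism of the open unit ball of $\Pi$. On the preimage of $I^k$ in this ball, a sum of $k(2n+1)$ dipoles thus equals $(1+\|x\|^2)^{-b}$ times a function within $1/4$ of (2). It encloses $n^k$ islands, and Lemma 1 transfers the enclosure to a plain vote.

If $a>0$, dilate this labelled set and its enclosure by a large factor $L$. The enclosure persists, because $L^{2b}K(Lx)\to\|x\|^{-2b}$ uniformly on compact sets that avoid the origin. □

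### 3.3 INSIGHTS ON THE CONSTRUCTION

**On the exponent** Each of the $d-1$ directions along the sphere receives $n$ oscillations from $O(n)$ samples. The radial direction receives $s$ oscillations from $O(s^d)$ samples. A budget of $m$ samples therefore allows $n$ of order $m$ and $s$ of order $m^{1/d}$.

**On the order of the choices** The axial samples are controlled on one sphere only. We fix their combination first, and then place all $s$ layers in a shell thin enough for (4) to persist. The same axial samples serve every layer, so the two counts multiply while their costs add.

**On the size of the islands** The islands can be very small, and the vote on them is close to a tie. They survive small enough displacements of the samples of the plain vote, but we make no claim about typical datasets.

## 4 THEORETICAL ANALYSIS OF SAMBA'S REGIONS

### 4.1 LOWER BOUNDS

SamBA chooses its own stumps and coefficients. We now show that its greedy training reproduces the votes of Theorem 1.

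**Theorem 2** (Hidden islands of SamBA)**.** *For each $d\ge2$, there are $c_d>0$ and $m_d$ with the following property. Let $a\ge0$, $b>0$, $m\ge m_d$ and $l\ge d$. In each case below, there is a training set of $m$ samples in $\mathbb R^l$ on which SamBA, run for $T=2d$ iterations with any tie-breaking, has a support of size $d$ and at least*

1. *$c_d\,m^{d-1+1/d}$ hidden islands, if $a>0$ or $d-2b\notin\{2,4,6,\dots\}$;*
2. *$c_d\,m^{d-1}$ hidden islands, if $a=0$ and $d-2b\in\{4,6,\dots\}$;*
3. *$c_d\,m^k$ hidden islands in some $k$-slice, for any $a,b$ and any given $1\le k<d$.*

*Proof.* Apply the corresponding case of Theorem 1, with $n$ of order $m$ and $s$ of order $m^{1/d}$. Choose the constants, depending only on $d$, so that $N\le m/(8de^{2d})$. We call the resulting $2N$ samples the *core*. Let $V$ be their plain vote, and let $\Omega$ be the union of the closed enclosing sets. It suffices to transfer this enclosure to $P$.

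*The training set.* Take $R$ so large that $(-R,R)^d$ contains $\Omega$ and the core. Split the other $m-2N$ samples into $2d$ groups, indexed by $(j,y)\in\{1,\dots,d\}\times\{-1,1\}$. Each group has $M$ or $M+1$ members, where

$$M=\Big\lfloor\frac{m-2N}{2d}\Big\rfloor>e^{2d}N+1.$$

The members of group $(j,y)$ have label $y$. Their feature $j$ equals $-yR$, and their other features among the first $d$ equal $3yR$. The remaining $l-d$ features are zero on all samples.

*The selected stumps.* Consider an increasing stump on a feature $j\le d$, with threshold $\theta$.

- If $\theta\in[-3R,-R)$, the only group it misclassifies is $(j,-1)$, and it equals $1$ on $(-R,R)^d$.
- If $\theta\in[R,3R)$, the only group it misclassifies is $(j,1)$, and it equals $-1$ on $(-R,R)^d$.
- If $\theta\in[-R,R)$, it misclassifies exactly these two groups.
- Otherwise, it is constant on the training set and misclassifies $d$ groups.

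Identifying stumps that agree on the training set, the first two items define $2d$ *special* stumps. Every other stump misclassifies at least two groups. This includes the opposites of the stumps above, which misclassify $2d-1$, $2d-2$ or $d$ groups, and the stumps on the zero features.

Up to normalization, a sample that has been misclassified $p$ times has weight $e^{2p}$. Suppose that the stumps selected so far are distinct and special, and that there are fewer than $2d$ of them. Each core sample is misclassified by exactly $d$ special stumps, so its weight is at most $e^{2d}$. An unused special stump therefore has error at most $M+1+e^{2d}N<2M$. A used one has error at least $e^2M$, and a non-special one has error at least $2M$.

By induction, the $2d$ iterations select each special stump once. The support consists of the first $d$ features, and no threshold hyperplane meets $(-R,R)^d$.

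*The score.* On $(-R,R)^d$, half of the selected stumps equal $1$ and half equal $-1$. For $x\in\Omega$ and a core sample $i$, it follows that

$$c_i(x)=d\,(e^{y_i}-e^{-y_i})=2d\sinh(1)\,y_i.$$

For the other samples, $|c_i(x)|\le2de$, and $K(x-x_i)\to0$ uniformly on $\Omega$ as $R\to\infty$. Hence $P/(2dm\sinh1)\to V$ uniformly on $\Omega$. For large $R$, the score $P$ inherits the enclosure, and each enclosed region is a hidden island. □

### 4.2 UPPER BOUNDS

The first bound below is a standard algebraic count, of the kind used by Kantor et al. [2011]. It relies on a theorem of Warren [1968]: if $Q$ is a polynomial on $\mathbb R^k$ of degree at most $D$, with $D\ge1$, then $\{Q\ne0\}$ has at most $6(2D)^k$ connected components.

**Theorem 3** (Limits on the number of regions)**.** *Consider any output of SamBA with $m$ samples, $T$ stumps and support size $d$.*

1. *If $b$ is a positive integer, each $k$-slice with $1\le k\le d$ has at most $6(T+1)^k(8bm+2T)^k$ regions.*
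2. *If $a=0$ and $2b=d-2>0$, there is no hidden island in $\mathbb R^d$.*

*Proof.* The stumps divide a $k$-slice into at most $(T+1)^k$ convex cells with nonempty interior. On one cell, the $c_i$ are constants. With these constants, define

$$Q(x)=\Big(\sum_ic_iK(x-x_i)\Big)\prod_i\big(a^b+\|x-x_i\|^{2b}\big)^2\prod_t\big(x^{(j_t)}-\theta_t\big),$$

where the last product runs over the stumps on free features of the slice. This is a polynomial of degree at most $4bm+T$. When $a=0$, it vanishes at the training points.

Each region meets some cell. Since $P$ is continuous on that cell, the region contains one of its interior points. It then contains the whole component of $\{Q\ne0\}$ through that point. Distinct regions give distinct pairs of a cell and a component, and Warren's theorem proves the first claim.

For the second claim, suppose that $U$ is a hidden island. Its closure is compact and connected, and avoids the thresholds and the samples. The $c_i$ are thus constant near $\overline U$, and $P$ is harmonic there by (3). Moreover, $P$ vanishes on $\partial U$. The maximum principle forces $P=0$ on $U$, a contradiction. □

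**Corollary 1** (Tight slices and the unique exception)**.** *Fix $d\ge2$ and $T=2d$. For fixed $a\ge0$, integer $b\ge1$ and $1\le k<d$, the largest possible number of regions in a $k$-slice is $\Theta(m^k)$. Among all $a\ge0$ and $b>0$, hidden islands in $\mathbb R^d$ are impossible if and only if $a=0$ and $2b=d-2$.*

*Proof.* Combine Theorems 2 and 3. □

## 5 CONSEQUENCES

### 5.1 EXPLAINING A SPARSE MODEL

A weighted majority of the $2d$ stumps in Theorem 2 is constant on each of $3^d$ boxes, and the nearest neighbor rule has at most $m$ regions. SamBA's combination of stumps and distances can be much more intricate than either.

Consider a surrogate model that is constant on convex cells, such as a decision tree or a set of nearest neighbor prototypes. Suppose that it agrees with SamBA wherever $P\ne0$. A positive cell cannot cross the boundary of an enclosing set, so each enclosed island needs its own cell. For a regular kernel, an exact surrogate may therefore need $\Omega(m^{d-1+1/d})$ leaves or prototypes. Already on two features, this exceeds the size of the training set by a factor of order $\sqrt m$.

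### 5.2 A SINGLE POSITIVE SAMPLE

The dipoles of Section 3 use many samples of both labels. With real weights, a different construction gives quadratically many islands from only one positive sample. This result concerns weighted votes in general, rather than outputs of SamBA.

**Theorem 4** (One positive weight)**.** *For all integers $n\ge1$ and $q\ge3$, there are $2n+q+2$ points $p_i\in\mathbb R^3\setminus\{0\}$ and positive weights $w_0,w_i$ such that*

$$\frac{w_0}{\|x\|^2}-\sum_i\frac{w_i}{\|x-p_i\|^2}$$

*encloses $nq$ islands in $\mathbb R^3$.*

*Proof.* We build a positive potential whose sublevel set has many components, and then apply an inversion. We use cylindrical coordinates $(\rho,\vartheta,z)$.

*A distant ring.* Let $S$ be the average of $\|x-p\|^{-2}$ over the $q$ points with coordinates $(R,2\pi i/q,0)$. Write $\alpha=R^2+\rho^2+z^2$, and set

$$W=(\alpha^2-4R^2\rho^2)^{-1/2},\qquad \mu=\frac{2R\rho}{\alpha+1/W}.$$

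The Poisson kernel expansion reads $(\alpha-2R\rho\cos\vartheta)^{-1}=W(1+2\sum_{i\ge1}\mu^i\cos i\vartheta)$. Averaging over the ring gives

$$S=W\,\frac{1-\mu^{2q}}{1-2\mu^q\cos q\vartheta+\mu^{2q}}.$$

For $0<\rho<R$, we thus have $S>W$ when $\cos q\vartheta=1$, and $S<W$ when $\cos q\vartheta=-1$.

Let $U$ be the average of $\|x-p\|^{-2}$ over the two axis points $z=\pm R$. Uniformly on bounded sets, as $R\to\infty$, we have $\mu=O(1/R)$ and

$$W=R^{-2}+(\rho^2-z^2)R^{-4}+O(R^{-6}),\qquad U=R^{-2}+(3z^2-\rho^2)R^{-4}+O(R^{-6}).$$

Since $q\ge3$, it follows that

$$\tfrac12R^4(3W+U)-2R^2\to\rho^2,\qquad R^4(S-W)\to0.\tag{6}$$

*Circles of minima at a common level.* Let

$$J(\rho,z)=\frac1{\rho^2+(z-1)^2}+\frac1{\rho^2+(z+1)^2},\qquad f_\psi=\rho^2+\psi J.$$

At $(1,0)$, the function $f_2$ has value $3$, zero gradient and Hessian $\operatorname{diag}(4,2)$. Choose a closed disk $D\subset\{\rho>0\}$ centered at this point, on which it is the unique minimizer. For small $\tau>0$, we have $f_\psi>3$ on $\partial D$ whenever $|\psi-2|\le\tau$, and

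$$\min_Df_{2-\tau}<3<\min_Df_{2+\tau}.$$

For $(\psi_1,\dots,\psi_n)\in[2-\tau,2+\tau]^n$, define $D_j=D+(0,jL)$ and

$$H=\tfrac12R^4(3W+U)-2R^2+\sum_{j=1}^n\psi_jJ(\rho,z-jL).$$

Let $\tilde H$ be the same expression with $S$ in place of $W$. Take $L>2$ large, and then $R$ large. By (6), both $H$ and $\tilde H$ are as close as we wish to $f_{\psi_j}(\rho,z-jL)$ on $D_j$, uniformly in $\vartheta$ and in the weights.

Consequently, $H>3$ and $\tilde H>3$ on $\partial D_j$. Furthermore, $\min_{D_j}H-3$ is continuous in the weights, negative when $\psi_j=2-\tau$, and positive when $\psi_j=2+\tau$. The Poincaré–Miranda theorem states that $n$ continuous functions with such signs on the opposite faces of an $n$-cube have a common zero [Kulpa, 1997]. We can therefore fix the weights so that $\min_{D_j}H=3$ for every $j$.

*Cutting the circles.* Rotating $D_j$ about the axis gives a solid torus, which the half-planes $\cos q\vartheta=1$ divide into $q$ sectors. On these cuts, $\tilde H>H\ge3$. Hence $\tilde H>3$ on the whole boundary of each sector. At a minimizer of $H$ with $\cos q\vartheta=-1$, we have $\tilde H<3$. Thus $3-\tilde H$ encloses $nq$ islands.

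*Inversion.* We can write $3-\tilde H=w_0-\sum_i\nu_i\|x-s_i\|^{-2}$, with $w_0=3+2R^2$, positive weights $\nu_i$, and $2n+q+2$ nonzero sites $s_i$. Let $x^*=x/\|x\|^2$, so that $\|x^*-s^*\|=\|x-s\|/(\|x\|\|s\|)$. Take $p_i=s_i^*$ and $w_i=\nu_i/\|s_i\|^2$. The vote in the statement, evaluated at $x^*$, equals $\|x\|^2(3-\tilde H(x))$. The closed sectors avoid the origin and the sites, so their images form the required enclosure. □

With $m=2n+q+3$ points in total, choosing $n\approx m/4$ gives $(1/8-o(1))m^2$ islands. In the model of Kantor et al. [2011], with path-loss exponent two and no noise, the nonnegative set of this vote is the reception zone of the station at the origin. Any reception threshold can be absorbed in the power of that station. The linear bound suspected in their discussion of the $d$-dimensional case (Section 5.2 of the arXiv version) therefore fails for $d=3$. Our argument does not settle the planar version.

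## 6 CONCLUSION AND FUTURE WORKS

We studied how far a small support constrains the decision of SamBA. For regular kernels, $2d$ stumps on $d\ge2$ features can produce $\Omega(m^{d-1+1/d})$ hidden islands, and only the Newtonian kernel excludes such islands. For integer $b$, we determined the worst case on slices of dimension below $d$, up to constant factors.

On the full support, our bounds do not match: for regular kernels with integer $b$, the exponent lies between $d-1+1/d$ and $d$. The first open case is the plane, between $m^{3/2}$ and $m^2$. Our polynomial upper bound also does not cover non-integer $b$. Finally, it would be useful to count the islands that remain when a fixed confidence is required, since these matter most to a user of the model.
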